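\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}

\title{Estimation error for blind Kriging from exact observations:\\ the critical dimension is three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the blind prediction of an isotropic Gaussian field on $\R^d$, observed without noise at $N$ sites of a randomly perturbed grid. Nothing else is assumed on the covariance, which may be analytic or band-limited. We build one predictor whose average Kullback--Leibler risk, relative to Kriging with the true covariance, is at most of order $N^{\frac1d+\frac1{d-1}-1}$ for every non-constant field, and we show that this rate is minimax, both up to logarithms. Universal asymptotic efficiency, in this sense, is possible if and only if $d\geq3$.
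\end{abstract}

\tableofcontents

\medskip\noindent\textbf{Subject Class. MSC-2020}: 62M20, 62M40, 62C20.

\section*{Introduction}

Spatial data usually consist of a single realization of a random field, recorded at finitely many sites. If the field is Gaussian with known covariance, Kriging gives the conditional law of a new value. In practice the covariance has to be learned from the very values that enter the predictor. Following Espinasse, Gamboa and Loubes \cite{EGL}, we call this the blind problem. They treat a time series whose spectral density is bounded above and below and has Sobolev regularity. They obtain a rate of convergence, leave lower bounds open, and point out that spatial methods often rest on a parametric model.

We ask whether, in space, all such hypotheses can be dropped. We keep only isotropy, and look for a single procedure which is asymptotically as good as exact Kriging for every field. The comparison is made at the scale of the true Kriging error. Since the observations are exact, this error may be smaller than every power of the sample size, and the covariance matrix may be nearly singular to the same degree.

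The effect of a wrong covariance on Kriging is analysed by Stein \cite{Stein}. Putter and Young \cite{PY} show that estimation has a negligible effect under a contiguity condition, which they check in parametric models. Nonparametric isotropic covariances are fitted in \cite{SB}, and a sieve estimator is shown to be consistent in \cite{WG} under bounds on the eigenvalues. The closest risk bound known to us is that of Siviero, Chautru and Cl\'emen\c{c}on \cite{SCC}. They obtain an absolute excess risk of order $N^{-1/2}$ on a planar grid, assuming a finite range and training on an independent realization. Blind Kriging on graphs is considered in \cite{EL}. For analytic fields, the results that we know concern parameter estimation for the Gaussian kernel \cite{XS,QBL}. None of these works gives relative efficiency over the whole isotropic class.

We show that the answer depends on the dimension. Up to logarithms, the minimax Kullback--Leibler risk per site is
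$$N^{\frac1d+\frac1{d-1}-1}.$$
This is $N^{-1/6}$ in dimension three, and $N^{1/2}$ in the plane. The two fractions have separate meanings. Exact data can reveal about $N^{1/(d-1)}$ digits of a frequency, and about $N^{1/d}$ frequencies can be revealed that accurately at once. The main step is to prove that no spectral measure is more complex than this. A richer spectrum acts on the sample like a white noise, which hides its own fine structure.

Section \ref{s:not} sets the model and the risk. The predictor is built in Section \ref{s:con}, and the upper and lower bounds are stated in Section \ref{s:rate}. Section \ref{s:eig} gives the estimates on covariance matrices on which the upper bound rests. Proofs are postponed to Section \ref{s:app}.

\section{Notations and preliminary definitions}\label{s:not}

Let $d\geq2$, and let $D\subset\R^d$ be the closed cube of diameter $1$ centered at the origin. Let $\omega$ be the uniform probability on the unit sphere, and set $\phi(t)=\int e^{\ii tu_1}\omega(\dd u)$. This Bessel function satisfies
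\begin{equation}\label{e:phi}
|\phi^{(k)}(t)|\leq1\quad(k\geq0),\qquad|\phi(t)|\leq Ct^{-(d-1)/2}\quad(t>0).
\end{equation}
By Schoenberg's theorem \cite{Sch}, the continuous isotropic covariances are the functions $\int\phi(\lambda|x-y|)\nu(\dd\lambda)$, where $\nu$ is a finite measure on $[0,\infty)$. We also allow an atom at infinity, which stands for an optional nugget effect. Given distinct sites $\mathbf x=(x_1,\dots,x_N)$, put
$$W_\lambda:=\big(\phi(\lambda|x_i-x_j|)\big)_{i,j\leq N},\qquad W_\infty:=\Id,\qquad\Gamma_\nu:=\int_{[0,\infty]}W_\lambda\,\nu(\dd\lambda).$$
Conditionally on $\mathbf x$, the sample $(X_1,\dots,X_N)$ has law $P_\nu:=\mathcal N(0,\Gamma_\nu)$. We write $\gamma_\nu$ for the smallest eigenvalue of $\Gamma_\nu$. Inequalities between matrices are those of quadratic forms, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ are the operator and Frobenius norms.

\begin{hyp}\label{a:sites}
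The sites are independent, with densities $f_1,\dots,f_N$ on $D$. There is a constant $A$, not depending on $N$, such that
$$\sum_{i=1}^Nf_i\leq AN\qquad\text{and}\qquad\min_{i\neq j}|x_i-x_j|\geq A^{-1}N^{-1/d}\quad\text{a.s.}$$
\end{hyp}

This assumption is in force throughout. The standard example is a regular grid whose nodes are moved independently and uniformly by at most a quarter of the mesh in each coordinate, as in \cite{Bac}. The sites may be numbered in any order.

\begin{hyp}\label{a:class}
For some constants $0<m<1\leq m'$, the spectral measure belongs to
$$\mathcal F:=\{\nu:\ \nu([m,\infty])\geq m,\ \ \nu([0,\infty])\leq m'\}.$$
\end{hyp}

This is only a normalization. Every field which is not constant in space, that is, every $\nu$ with $\nu((0,\infty])>0$, satisfies it for some $m$ and $m'$.

When $\nu$ is known, the law of $X_i$ given $X_1,\dots,X_{i-1}$ is $p_i=\mathcal N(\mu_i,\sigma_i^2)$, where $\mu_i$ is the Kriging predictor. The Kriging variance $\sigma_i^2$ is a Schur complement, and $\gamma_\nu\leq\sigma_i^2\leq m'$. A \emph{blind predictor} is a family $q=(q_i)_{i\leq N}$ of probability densities on $\R$, where $q_i$ depends measurably on $\mathbf x$ and $X_1,\dots,X_{i-1}$. Equivalently, it is a law $Q$ on $\R^N$, with a density, which depends on $\mathbf x$. Its risk is
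\begin{equation}\label{e:risk}
\mathcal R_N(q,\nu):=\frac1N\sum_{i=1}^N\E\big[\KL(p_i\,\|\,q_i)\big]=\frac1N\,\E\big[\KL(P_\nu\,\|\,Q)\big].
\end{equation}
The second equality is the chain rule, and the last expectation is over the sites. For instance, if $q_i=\mathcal N(\hat X_i,\sigma_i^2)$, the $i$-th divergence is $(\hat X_i-\mu_i)^2/(2\sigma_i^2)$. So the risk is a relative version of the excess quadratic risk of \cite{EGL}, which also penalizes a wrong assessment of the error.

Two scales will appear constantly:
$$R:=N^{1/d},\qquad L:=N^{1/(d-1)}.$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $d,A,m,m'$, as does the meaning of ``$N$ large enough''.

\section{Construction of the blind predictor}\label{s:con}

A plug-in method would need a regularization below $\gamma_\nu$, which is unknown. We average instead over finite sums of waves. They come in two groups, so that a few waves can be described very accurately, and many others coarsely but on a small common scale.

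For integers $n,b\geq1$, let $G_b:=\{j/b:1\leq j\leq b^4\}$ and
$$\mathcal A(n,b):=\Big\{\sum_{j=1}^nw_j\delta_{\lambda_j}:\ w_j\in G_b,\ \lambda_j\in G_b\cup\{\infty\}\Big\}.$$
This set has at most $(2b^8)^n$ elements. Draw five independent positive integers $n_1,b_1,n_2,b_2,T$, each equal to $k$ with probability $6/(\pi k)^2$. Then draw $\rho_1$ and $\rho_2$ independently and uniformly in $\mathcal A(n_1,b_1)$ and $\mathcal A(n_2,b_2)$. Let $\Pi$ be the law of
$$\rho=\rho_1+\rho_2/T.$$
Our predictor $\hat q$ is given by the successive conditional densities of
$$\hat Q:=\sum_\rho\Pi(\rho)P_\rho.$$
By Proposition \ref{p:floor} below, almost surely all these countably many Gaussian laws have densities. Thus $\hat q_i$ is a posterior average of Kriging laws. Our point forecast $\hat X_i$ is the median of $\hat q_i$. The prior $\Pi$ depends on none of $N,d,A,m,m'$.

\section{Asymptotic behavior of the blind predictor}\label{s:rate}

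Since $\hat Q\geq\Pi(\rho)P_\rho$, we have the classical resolvability bound (see \cite{Bar})
\begin{equation}\label{e:res}
\KL(P_\nu\,\|\,\hat Q)\leq\KL(P_\nu\,\|\,P_\rho)+\log\frac1{\Pi(\rho)}\qquad\text{for every }\rho.
\end{equation}
The two terms play the roles of bias and variance. The following lemma controls both.

\begin{lem}\label{l:approx}
Let $N$ be large enough and $\nu\in\mathcal F$. With probability at least $1-CN^{-10}$ over the sites, there exists $\rho$ such that
$$\|\Gamma_\rho-\Gamma_\nu\|_F\leq\frac{\gamma_\nu}2\qquad\text{and}\qquad\log\frac1{\Pi(\rho)}\leq CRL\log^4N.$$
\end{lem}

It yields the upper bound in our main result.

\begin{thm}\label{t:main}
For $d\geq2$ and $N$ large enough,
$$c\,N^{\frac1d+\frac1{d-1}-1}\log N\ \leq\ \inf_q\sup_{\nu\in\mathcal F}\mathcal R_N(q,\nu)\ \leq\ \sup_{\nu\in\mathcal F}\mathcal R_N(\hat q,\nu)\ \leq\ C\,N^{\frac1d+\frac1{d-1}-1}\log^4N.$$
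\end{thm}

The least favorable fields in this theorem depend on $N$. In the plane, efficiency also fails for fixed fields, and already in a model with one parameter.

\begin{thm}\label{t:plane}
Let $d=2$. For any sequence $(q^{(N)})$ of blind predictors, and for Lebesgue almost every $\lambda\in[1,2]$,
$$\liminf_{N\to\infty}\mathcal R_N(q^{(N)},\delta_\lambda)\geq c.$$
\end{thm}

We gather the consequences, including those for point forecasts. Here $d_{TV}$ is the total variation distance.

\begin{cor}[Critical dimension]\label{c:crit}
A sequence of blind predictors whose risk tends to zero for every non-constant isotropic Gaussian field exists if and only if $d\geq3$. Moreover, for $N$ large enough, the following holds.
\begin{enumerate}
\item If $d\geq3$, then for every $\nu\in\mathcal F$,
$$\frac1N\sum_{i=1}^N\E\left[\min\Big\{1,\frac{(\hat X_i-\mu_i)^2}{\sigma_i^2}\Big\}+d_{TV}(p_i,\hat q_i)^2\right]\leq C\,N^{\frac1d+\frac1{d-1}-1}\log^4N.$$
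\item If $d=2$, then for any forecasts $\tilde X_i=\tilde X_i(\mathbf x,X_1,\dots,X_{i-1})$ there is $\nu\in\mathcal F$ such that
$$\frac1N\sum_{i=1}^N\E\left[\log\frac{\E[(X_i-\tilde X_i)^2\,|\,\mathbf x]}{\sigma_i^2}\right]\geq c\sqrt N\log N.$$
\end{enumerate}
\end{cor}

So, for $d\geq3$, outside a vanishing expected fraction of the sites, the blind forecast differs from Kriging by $o(\sigma_i)$, and the intervals read from $\hat q_i$ have asymptotically exact conditional coverage. In the plane, the geometric mean of the efficiency ratios can be as large as $\exp(c\sqrt N\log N)$, whatever the method.

Let us state the limits of these results. A factor $\log^3N$ separates the two bounds. They are averages over the sites, and say nothing about one prescribed site. The negative results concern the logarithmic and quadratic losses, and we do not prove them for a bounded loss. The upper bound uses the separation of the sites, so it does not cover i.i.d.\ sites. Finally, no claim is made on the cost of computing $\hat q$.

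\section{Smallest eigenvalue with known covariance}\label{s:eig}

Lemma \ref{l:approx} relies on three estimates. The first one says that a single frequency keeps the covariance matrix at distance $\exp(-CL\log N)$ from singularity. It replaces the lower bound on the spectral density assumed in \cite{EGL}.

\begin{prop}\label{p:floor}
Let $\beta:=1/(4d\lceil L\rceil)$. For all $N\geq2$ and $\nu\in\mathcal F$, we have $\E[\gamma_\nu^{-\beta}]\leq CN^5$. In particular,
$$\PP\big(\gamma_\nu<N^{-15/\beta}\big)\leq CN^{-10},\qquad\E\big[\log_+^2(1/\gamma_\nu)\big]\leq C(L\log N)^2.$$
\end{prop}

The second one says that a little more than $R$ separated frequencies act as a white noise. We call \emph{cells} the intervals $[k,k+1)$, where $k\geq0$ is an integer. Given an integer $M$, a probability measure is \emph{spread} if it is carried by $[M,\infty)$ and gives mass at most $1/M$ to every cell.

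\begin{prop}\label{p:spread}
Let $M:=\lceil C_1R\log^2N\rceil$, where $C_1$ is a large enough constant. For $N\geq3$ and every spread measure $\rho$,
$$\PP\big(\|\Gamma_\rho-\Id\|_{op}>1/2\big)\leq N^{-10}.$$
\end{prop}

We keep this value of $M$ from now on. The third estimate is an alternative. On an interval, either the spectrum can be replaced by a few atoms, or it behaves as if it contained all the frequencies of that interval. For an interval $I\subset[0,\infty)$ of finite length $|I|\geq1$, define $n_I:=\lceil10(|I|+\log N)\rceil$ and the \emph{level}
$$\ell(I):=\frac{N^3H_I}{(2n_I)!},\qquad H_I:=\min\Big\{\int_Ip^2\,\dd\nu:\ p\text{ monic of degree }n_I\Big\}.$$

\begin{prop}\label{p:alt}
For every finite measure $\nu$ and all sites in $D$, we have $\ell(I)\leq\nu(I)$, and the following holds.
\begin{enumerate}
\item There is a measure $\nu_I$ of mass $\nu(I)$, with at most $n_I$ atoms, such that
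$$\|\Gamma_{\nu_I}-\Gamma_{\nu|_I}\|_F\leq N^{-2}\ell(I).$$
\item If $0<s\leq\ell(I)$, then for every Borel set $E\subset I$,
$$\Gamma_{\nu|_I}\geq s\int_E\Big(W_\lambda-\frac14\Id\Big)\dd\lambda.$$
\end{enumerate}
\end{prop}

Replacing a mixing measure by atoms with the same moments is a standard way to bound entropies, see \cite{GvdV}. Item 2 is what makes it usable here: a large quadrature error forces a large covariance matrix.

\section{Appendix}\label{s:app}

\subsection{Proofs of Propositions \ref{p:floor}, \ref{p:spread} and \ref{p:alt}}

\begin{proof}[Proof of Proposition \ref{p:floor}]
We begin with an elementary fact. Let $p(z)=a\prod_k(z-z_k)$ have degree at most $n$, and let $H$ be the largest modulus of its coefficients. Then $H\leq2^n|a|\prod_k\max(1,|z_k|)$. If $|z|=1$ and $|z-z_k|\geq s$, with $0<s\leq1$, then $|z-z_k|\geq\frac s2\max(1,|z_k|)$. Hence
\begin{equation}\label{e:poly}
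|p(z)|\geq(s/4)^nH\qquad\text{if }|z|=1\text{ and }\min_k|z-z_k|\geq s.
\end{equation}

Fix $\lambda\in[m,\infty)$, and put $n=\lceil L\rceil$ and $h=m/(dn)$. The vectors
$$\xi_k=\big(\sqrt{\lambda^2-|hk|^2},\,hk\big),\qquad k\in\{0,\dots,n-1\}^{d-1},$$
have norm $\lambda$, and there are $n^{d-1}\in[N,CN]$ of them. For a rotation $O$, let $\Phi_O$ be the matrix with entries $e^{\ii O\xi_k\cdot x_i}$. Then $W_\lambda$ is the Haar average of the Hermitian matrices $W^O:=n^{1-d}\Phi_O\Phi_O^*$.

Fix $O$ and $i$, and condition on the sites other than $x_i$. By counting dimensions, we can choose measurably a unit vector $a^{(i)}$ such that
$$F_i(x):=\sum_ka^{(i)}_ke^{\ii O\xi_k\cdot x}$$
vanishes at these $N-1$ sites. Use the coordinates $y=O^Tx\in[-1,1]^d$. For fixed $y_1$, the function $F_i$ is a polynomial in $e^{\ii hy_2},\dots,e^{\ii hy_d}$. It has degree less than $n$ in each variable, and a coefficient of modulus at least $n^{-(d-1)/2}$.

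Fix these variables one after the other. At each step, expand in the variables not yet treated, and apply \eqref{e:poly} to the one-variable polynomial which contains the largest coefficient. Each step excludes a set of length at most $Cns/h\leq CN^2s$. By Fubini's theorem,
\begin{equation}\label{e:Fi}
|F_i(x)|\geq n^{-(d-1)/2}(s/4)^{nd}
\end{equation}
outside a subset of $D$ of volume at most $CN^2s$. Since $f_i\leq AN$, inequality \eqref{e:Fi} holds at $x=x_i$ for every $i$, except with probability $CN^4s$.

On this event, the columns $a^{(i)}/F_i(x_i)$ form a right inverse of $\Phi_O$. Therefore $\lambda_{\min}(W^O)\geq cN^{-3}(s/4)^{2nd}$. We have shown that
$$\PP\big(\lambda_{\min}(W^O)^{-\beta}>CNs^{-1/2}\big)\leq CN^4s\qquad(0<s\leq1),$$
and integration gives $\E[\lambda_{\min}(W^O)^{-\beta}]\leq CN^5$.

The map $W\mapsto\lambda_{\min}(W)^{-\beta}$ is convex and decreasing. Moreover $\Gamma_\nu$ dominates $m$ times an average of matrices $W^O$ and $\Id$. Jensen's inequality gives the moment bound. The two other bounds follow from $\PP(\beta\log(1/\gamma_\nu)>t)\leq CN^5e^{-t}$.
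\end{proof}

\begin{proof}[Proof of Proposition \ref{p:spread}]
We follow the decoupling method for Gram matrices of independent vectors described in \cite{Ver}. We use the matrix moment inequality of \cite[Theorem A.1]{CGT}. If $Y_i$ are independent nonnegative $N\times N$ matrices, $N\geq3$ and $r\geq2\log N$, it gives
\begin{equation}\label{e:ros}
\Big(\E\Big\|\sum_iY_i\Big\|_{op}^r\Big)^{1/r}\leq2\Big\|\sum_i\E Y_i\Big\|_{op}+8er\Big(\E\max_i\|Y_i\|_{op}^r\Big)^{1/r}.
\end{equation}

Put $\varepsilon=R/M\leq1$ and $r=\lceil5\log N\rceil$. Let $\tilde\rho$ be the rotation invariant probability on $\R^d$ with radial law $\rho$, and let $g(x)=\int e^{\ii\xi\cdot x}\tilde\rho(\dd\xi)$ be the associated covariance. A unit ball meets the shells of at most three cells, and covers a fraction at most $CM^{1-d}$ of any centered sphere of radius at least $M$. So its $\tilde\rho$-mass is at most $CM^{-d}$. For $\psi\in\mathbb L^2(\tilde\rho)$, inserting the weight $e^{-|x|^2/2}$ and using Schur's test, we get
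$$\int_D\Big|\int e^{\ii\xi\cdot x}\psi\,\dd\tilde\rho\Big|^2\dd x\leq C\iint e^{-|\xi-\xi'|^2/2}|\psi(\xi)\psi(\xi')|\,\tilde\rho(\dd\xi)\tilde\rho(\dd\xi')\leq CM^{-d}\int|\psi|^2\dd\tilde\rho.$$
As $NM^{-d}\leq\varepsilon$, it follows that, for all points $y_j$ and real numbers $v_j$,
\begin{equation}\label{e:restr}
\sum_i\int\Big(\sum_jv_jg(x-y_j)\Big)^2f_i(x)\,\dd x\leq C\varepsilon\sum_{j,k}v_jv_kg(y_j-y_k).
\end{equation}

Let $U_i=\sum_{j\neq i}g(x_i-x_j)^2$. Given $x_i$, the terms are independent. Each is at most $C\varepsilon$, by \eqref{e:phi} and separation. The sum of their means is at most $C\varepsilon$, by \eqref{e:restr} with one point. Hence $\E e^{U_i/(C\varepsilon)}\leq e^2$, and since $N^{1/r}\leq e$,
$$\big(\E\max_iU_i^r\big)^{1/r}\leq Cr\varepsilon.$$

For $S\subset\{1,\dots,N\}$, let $B_S$ be obtained from $\Gamma_\rho$ by setting to zero the entries outside $S\times S^c$. The average of $4B_S$ over all subsets $S$ is $\Gamma_\rho-\Id$. Given $(x_j)_{j\notin S}$, the rows of $B_S$ are independent. By \eqref{e:restr}, the conditional mean of $B_S^TB_S$ has norm at most $C\varepsilon$ times the norm of the minor of $\Gamma_\rho$ on $S^c$.

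Set $z=(\E\|\Gamma_\rho-\Id\|_{op}^{2r})^{1/(2r)}$. Apply \eqref{e:ros} conditionally, then take the $\mathbb L^r$ norm over the remaining sites. This yields
$$z^2\leq16\max_S\big(\E\|B_S^TB_S\|_{op}^r\big)^{1/r}\leq C\varepsilon(1+z)+Cr^2\varepsilon.$$
For $C_1$ large enough, we obtain $z\leq1/6$. By Markov's inequality, the probability in the statement is at most $3^{-2r}\leq N^{-10}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:alt}]
Write $n=n_I$ and $h=|I|$. For $k\geq n$ we have $h^k/k!\leq(eh/k)^k\leq e^{-k}$. Since $H_I\leq h^{2n}\nu(I)$, this gives $\ell(I)\leq\nu(I)$. If $H_I=0$, then $\nu|_I$ consists of at most $n$ atoms and there is nothing more to prove. Assume $H_I>0$.

Let $\nu_I$ be the Gauss quadrature of $\nu|_I$ with $n$ nodes. Its weights are positive and sum to $\nu(I)$. Its error on a real function $f$ is at most $H_I\sup_I|f^{(2n)}|/(2n)!$, see \cite[Section 1.4]{Gau}. By \eqref{e:phi}, each entry of $\Gamma_{\nu_I}-\Gamma_{\nu|_I}$ is at most $N^{-3}\ell(I)$ in modulus. This proves item 1.

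For item 2, fix unit vectors $v\in\R^N$ and $u\in\R^d$, and put $f(\lambda)=\sum_jv_je^{\ii\lambda u\cdot x_j}$. All the derivatives of $f$ are bounded by $\sqrt N$. Lagrange interpolation at distinct nodes $\lambda_0,\dots,\lambda_n\in I$ gives, for $\lambda\in I$,
$$|f(\lambda)|\leq h^n\sum_{a=0}^n\frac{|f(\lambda_a)|}{\prod_{b\neq a}|\lambda_a-\lambda_b|}+\sqrt N\frac{h^{n+1}}{(n+1)!}.$$
Therefore
\begin{equation}\label{e:lag}
|f(\lambda)|^2\leq2(n+1)h^{2n}\sum_{a=0}^n\frac{|f(\lambda_a)|^2}{\prod_{b\neq a}(\lambda_a-\lambda_b)^2}+\frac14.
\end{equation}
Let $\mathcal Z_k=\int_{I^k}\prod_{a<b}(\lambda_a-\lambda_b)^2\,\dd\nu^{\otimes k}$. By Heine's formula, $\mathcal Z_k/k!$ is the Gram determinant of $1,\lambda,\dots,\lambda^{k-1}$ in $\mathbb L^2(\nu|_I)$. So $\mathcal Z_{n+1}=(n+1)H_I\mathcal Z_n>0$.

Average \eqref{e:lag} over nodes drawn with density $\mathcal Z_{n+1}^{-1}\prod_{a<b}(\lambda_a-\lambda_b)^2$ with respect to $(\nu|_I)^{\otimes(n+1)}$. The denominators cancel, and each term of the sum has mean $(\mathcal Z_n/\mathcal Z_{n+1})\int_I|f|^2\dd\nu$. Hence
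$$|f(\lambda)|^2-\frac14\leq\frac{2(n+1)h^{2n}}{H_I}\int_I|f|^2\dd\nu\leq\frac{2(n+1)N^3e^{-2n}}{\ell(I)}\int_I|f|^2\dd\nu\leq\frac1{hs}\int_I|f|^2\dd\nu.$$
The mean of $|f(\lambda)|^2$ over $u$ is $v^TW_\lambda v$. We conclude that $W_\lambda-\frac14\Id\leq(hs)^{-1}\Gamma_{\nu|_I}$, and it remains to integrate over $\lambda\in E$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Lemma \ref{l:approx}]
Write $\gamma=\gamma_\nu$. A dyadic interval is an interval $[k2^j,(k+1)2^j)$ with integers $j,k\geq0$. For $s>0$, let $U(s)$ be the union of the dyadic intervals of level greater than $s$. Let $V(s)$ be the union of the cells of mass greater than $s$. Both are empty for $s\geq m'$.

Put $s_0=N^{-15/\beta}/M$. Let $s$ be the first number of the sequence $s_0,2s_0,4s_0,\dots$ such that
$$|U(s)|<2M\qquad\text{and}\qquad|V(s)|<2M.$$
Below, Proposition \ref{p:spread} is applied to at most two measures, which do not depend on the sites. We work on the event where their matrices are at least $\frac12\Id$, and where $\gamma\geq Ms_0$. By Propositions \ref{p:floor} and \ref{p:spread}, its probability is at least $1-CN^{-10}$.

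\medskip\noindent\emph{Step 1: we have $\gamma\geq Ms/8$.}
This is clear if $s=s_0$. Otherwise, one of the sets $V(s/2)$ and $U(s/2)$ has length at least $2M$. It then contains $M$ cells lying in $[M,\infty)$. Let $E$ be their union.

If $E\subset V(s/2)$, rescale $\nu$ on each of these cells to mass $1/M$. We get a spread measure $\rho$ with $\nu\geq(Ms/2)\rho$, so that $\gamma\geq Ms/4$.

If $E\subset U(s/2)$, cover $E$ by finitely many dyadic intervals of level greater than $s/2$. Keeping the maximal ones, we may take them disjoint. The uniform law on $E$ is spread. Summing item 2 of Proposition \ref{p:alt} over these intervals, we obtain
$$\Gamma_\nu\geq\frac s2\int_E\Big(W_\lambda-\frac14\Id\Big)\dd\lambda\geq\frac{Ms}8\Id.$$

\medskip\noindent\emph{Step 2: the heavy part.}
Since $|U(s)|$ is finite, each dyadic interval of level greater than $s$ lies in a maximal one. Consider the dyadic parents of these maximal intervals, together with the cells of $V(s)$. Let $\mathcal I$ be the set of maximal members of this collection. They are disjoint, and their total length is at most $6M$.

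Every $I\in\mathcal I$ has level at most $s$. For a parent, this follows from the maximality of its child. A cell of level greater than $s$ is strictly contained in one of the parents, so it does not belong to $\mathcal I$.

Let $\nu^\sharp$ be the restriction of $\nu$ to the union of $\mathcal I$, and let $\nu_1=\sum_{I\in\mathcal I}\nu_I$. By item 1 of Proposition \ref{p:alt} and Step 1, the measure $\nu_1$ has mass at most $m'$, has at most $n_1:=\lceil CM\log N\rceil$ atoms, and satisfies
\begin{equation}\label{e:heavy}
\|\Gamma_{\nu_1}-\Gamma_{\nu^\sharp}\|_F\leq6MsN^{-2}\leq48\gamma N^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: the light part.}
The measure $\nu^\flat=\nu-\nu^\sharp$ gives mass at most $s$ to every cell. Hence $\nu^\flat([0,M))\leq8\gamma$, and clearly $\nu^\flat(\{\infty\})\leq\gamma$. Let $w=\nu^\flat([M,\infty))$. Either $w\leq Ms\leq8\gamma$, or the normalized restriction of $\nu^\flat$ to $[M,\infty)$ is spread, and then $w\leq2\gamma$. So the total mass of $\nu^\flat$ is at most $17\gamma$.

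Let $K=\lceil RL\rceil$. On $[0,K)$, replace $\nu^\flat$ by its quadrature. By Proposition \ref{p:alt}, this takes at most $CK$ atoms, with an error at most $17\gamma N^{-2}$. For $\lambda\geq K$, separation and \eqref{e:phi} give
$$\|W_\lambda-\Id\|_F^2\leq CK^{1-d}\sum_{i\neq j}|x_i-x_j|^{1-d}\leq CN^2K^{1-d}.$$
On $[K,\infty]$ we use Maurey's sampling argument \cite{Pis}. Draw $K$ independent frequencies from the normalized restriction of $\nu^\flat$, if it is not zero, and share its mass equally between them. The mean squared Frobenius error is at most $C\gamma^2N^2K^{-d}\leq C\gamma^2/L$, and some draw does at least as well.

We thus obtain a measure $\nu_2$ of mass at most $17\gamma$, with at most $n_2:=\lceil CK\rceil$ atoms, such that
\begin{equation}\label{e:light}
\|\Gamma_{\nu_2}-\Gamma_{\nu^\flat}\|_F\leq C\gamma L^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: rounding.}
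Consider a measure of mass at most $C$ with at most $n$ atoms, and let $b\geq N$. Round up to $G_b$ its weights and its frequencies not exceeding $b^3$, and send the other frequencies to infinity. By \eqref{e:phi} and separation, the entries of each $W_\lambda$ move by at most $C/b$. We get an element of $\mathcal A(n,b)$, with a Frobenius error at most $CnN/b$.

Apply this to $\nu_1$ with $b_1=\lceil N^3/s_0\rceil$. We get $\rho_1$, with an error at most $C\gamma/N$. Next let $T=\lceil1/\gamma\rceil$. Since $\gamma\leq m'$, the mass of $T\nu_2$ is bounded. Round it with $b_2=N^3$ to get $\rho_2$. As $n_2\leq CN^{3/2}$, we have $\|\Gamma_{\rho_2/T}-\Gamma_{\nu_2}\|_F\leq C\gamma N^{-1/2}$.

Together with \eqref{e:heavy} and \eqref{e:light}, this shows that $\rho=\rho_1+\rho_2/T$ satisfies $\|\Gamma_\rho-\Gamma_\nu\|_F\leq\gamma/2$ for $N$ large enough. Finally, $\log b_1$ and $\log T$ are at most $CL\log N$, so that
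$$\log\frac1{\Pi(\rho)}\leq C(n_1\log b_1+n_2\log b_2+\log T)\leq CRL\log^4N.$$
The lemma is proved.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
On the event of Lemma \ref{l:approx}, put $B=\Gamma_\rho-\Gamma_\nu$. Since $\Gamma_\rho\geq\frac12\gamma_\nu\Id$,
$$\KL(P_\nu\|P_\rho)+\KL(P_\rho\|P_\nu)=\frac12\operatorname{tr}\big(\Gamma_\rho^{-1}B\,\Gamma_\nu^{-1}B\big)\leq\frac{\|B\|_F^2}{\gamma_\nu^2}\leq\frac14.$$
So \eqref{e:res} gives $\KL(P_\nu\|\hat Q)\leq CRL\log^4N$.

Outside this event, use \eqref{e:res} with $\rho=2\delta_\infty$, which has a fixed positive prior mass. It gives $\KL(P_\nu\|\hat Q)\leq CN(1+\log_+(1/\gamma_\nu))$. By the Cauchy--Schwarz inequality and Proposition \ref{p:floor}, the contribution to the expectation is at most $CN^{-4}L\log N$. We conclude with \eqref{e:risk}.
\end{proof}

\subsection{Proofs of the lower bounds}

We show that the sample determines many digits of the frequencies. A blind predictor has to pay for each of them. Two technical lemmas are needed, and they are proved in Section \ref{s:tech}. Distances between functions are uniform distances.

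\begin{lem}\label{l:unique}
There is $c_0\in(0,1)$ such that the following holds for $N$ large enough. Let $\mathcal V$ be a deterministic family of at most $e^{c_0N}$ linear spaces of continuous functions on $D$, each of dimension at most $c_0N$. With probability at least $1/2$, the sites are \emph{good} in the following sense.

Let $\tau>0$ and $n\geq1$. If a function vanishes at all the sites, lies within $\tau$ of some space of $\mathcal V$, and lies within $\tau$ of a polynomial $P$ of degree at most $n$, then all the coefficients of $P$ have modulus at most $C^n\tau$.
\end{lem}

Let $Z$ be the field with spectral measure $\delta_1$, that is, the random wave model. The field $Z(\lambda\,\cdot)$ has spectral measure $\delta_\lambda$. Taylor polynomials are taken at the origin.

\begin{lem}\label{l:wave}
The field $Z$ has analytic paths, $\Delta Z=-Z$, and $\E\sup_{|x|\leq1}|\nabla Z(x)|\leq C$. For each $n\geq1$, the following holds.
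\begin{enumerate}
\item There is a space $V_n$ of continuous functions, of dimension at most $Cn^{d-1}$, whose expected distance to $Z$ on the unit ball is at most $C^n/n!$.
\item For $0\leq\lambda\leq2$, the expected distance on $D$ between $Z(\lambda\,\cdot)$ and its Taylor polynomial of degree $n$ is at most $(C\lambda)^n/n!$.
\end{enumerate}
\end{lem}

We also use the following consequence of the data processing inequality:
\begin{equation}\label{e:dp}
P(E)\geq\frac12\quad\Longrightarrow\quad\KL(P\|Q)\geq\frac12\log\frac1{Q(E)}-\log2.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}]
For a small constant $c_1$, set
$$n=\lfloor c_1L\rfloor,\qquad J=\lfloor c_1R\rfloor,\qquad\tau=\frac1{n!},\qquad\varepsilon=\tau^{1/(16J)},\qquad\eta=\tau^{1/4}.$$
Note that $J\log N=o(n)$ and $\varepsilon\to0$. Let $V$ be the sum of $V_n$ and of the space of polynomials of degree at most $16J$. Its dimension is at most $C(n^{d-1}+J^d)$, which is at most $c_0N$ if $c_1$ is small. Fix sites which are good for $\mathcal V=\{V\}$.

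Let $\Theta$ be the set of vectors $\theta\in(\eta\mathbb Z)^J$ with $\theta_j\in[\frac{2j-1}{2J},\frac jJ]$ for all $j$. Then
$$\log|\Theta|\geq J\log\frac1{4J\eta}\geq cRL\log N.$$
With independent copies $Z_0,\dots,Z_J$ of $Z$, define
$$X^\theta(x)=\sqrt m\,Z_0(x)+\sqrt{\frac{1-m}J}\,\sum_{j=1}^JZ_j\big(\varepsilon\sqrt{\theta_j}\,x\big).$$
Its spectral measure $\nu_\theta$ belongs to $\mathcal F$. Apply Lemma \ref{l:wave}, using degree $16J$ for the slow waves when approximating by $V$. By Markov's inequality, the following properties hold together with probability more than $1/2$:
\begin{itemize}
\item $X^\theta$ lies within $C^n\tau$ of $V$;
\item $X^\theta$ lies within $C^n\tau$ of its Taylor polynomial of degree $n$;
\item $|Z_j(0)|\geq1/N$ for $1\leq j\leq J$.
\end{itemize}
Call such realizations typical. By inner regularity, there is a compact set $E_\theta\subset\R^N$, made of samples of typical realizations, with $P_{\nu_\theta}(E_\theta)\geq1/2$.

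We claim that the sets $E_\theta$ are disjoint. Suppose that typical realizations $X^\theta$ and $X^{\theta'}$ agree at the sites, while $\theta_k\neq\theta'_k$ for some $k$. Apply Lemma \ref{l:unique} to $F=X^\theta-X^{\theta'}$ and to its Taylor polynomial. As $(4J)!\leq e^n$, all the derivatives of $F$ at $0$ of order at most $4J$ are bounded by $C^n\tau$.

As in Prony's method, we now annihilate all the waves but one. The polynomial
$$\Psi(z)=(z-1)\prod_{j=1}^J(z-\varepsilon^2\theta'_j)\prod_{j\neq k}(z-\varepsilon^2\theta_j)$$
is monic, has degree $2J$, and has its roots in $[0,1]$. Therefore $|\Psi(-\Delta)F(0)|\leq C^n\tau$. On the other hand,
$$\Psi(-\Delta)F(0)=\sqrt{\frac{1-m}J}\,\Psi(\varepsilon^2\theta_k)\,Z_k(0),$$
and
$$|\Psi(\varepsilon^2\theta_k)|\geq\frac12\,\varepsilon^{4J}\eta\,(2J)^{-2J}=\frac12\,\tau^{1/2}(2J)^{-2J}.$$
It follows that $\tau^{1/2}\leq C^n\tau$, that is, $n!\leq C^{2n}$. This is false for $N$ large enough, and the claim is proved.

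For any law $Q$ we thus have $\sum_\theta Q(E_\theta)\leq1$. By \eqref{e:dp} and Jensen's inequality,
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\KL(P_{\nu_\theta}\|Q)\geq\frac12\log|\Theta|-\log2.$$
The sites are good with probability at least $1/2$, and $\Theta$ does not depend on them. Taking the expectation and dividing by $N$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plane}]
Now let $n=\lfloor N/\log N\rfloor$, $\tau=e^{-c_0N/3}$ and $\eta=\sqrt\tau$. Then $C^n=e^{o(N)}$, and $C^n/n!\leq\tau$ for $N$ large enough. Take a grid of mesh $\tau$ in $[1,2]$. Let $\mathcal V$ consist of the spaces
$$\{G(a\,\cdot)+G'(a'\,\cdot):\ G,G'\in V_n\},$$
where $a$ and $a'$ run over the grid. Lemma \ref{l:unique} applies to this family. Fix good sites.

Let $\lambda\in[1,2]$, and let $a$ be a nearest grid point. Call a realization of $Z(\lambda\,\cdot)$ typical if it lies within $C\tau$ both of $\{G(a\,\cdot):G\in V_n\}$ and of its Taylor polynomial of degree $n$, and if $|Z(0)|\geq1/N$. By Lemma \ref{l:wave}, this has probability more than $1/2$. Define compact sets $E_\lambda$ as before.

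Suppose that typical realizations for $\lambda$ and $\lambda'$ agree at the sites, and let $F$ be their difference. By Lemma \ref{l:unique},
$$\frac{|\lambda^2-\lambda'^2|}N\leq|(\Delta+\lambda'^2)F(0)|\leq C^n\tau.$$
Hence $E_\lambda$ and $E_{\lambda'}$ are disjoint as soon as $|\lambda-\lambda'|\geq\eta$.

We conclude by Rissanen's counting argument \cite{Ris}. In a progression of step $\eta$, at most $\eta^{-1/2}$ values of $\lambda$ satisfy $Q(E_\lambda)\geq\sqrt\eta$. By \eqref{e:dp}, all the others satisfy $\KL(P_{\delta_\lambda}\|Q)\geq cN$. Integrating over the origin of the progression, we see that the set of $\lambda$ with $\KL(P_{\delta_\lambda}\|Q)<cN$ has length at most $\sqrt\eta$.

This holds for all good sites. By Fubini's theorem and Markov's inequality, outside a set of $\lambda$ of length at most $4\sqrt\eta$, the divergence is at least $cN$ with probability at least $1/4$. For such $\lambda$ the risk is at least $c/4$. The exceptional lengths are summable in $N$, so the Borel--Cantelli lemma applies.
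\end{proof}

\subsection{Proof of Corollary \ref{c:crit}}

\begin{proof}
We have $\frac1d+\frac1{d-1}<1$ for $d\geq3$, and every non-constant field belongs to some class $\mathcal F$. So the first assertion follows from Theorems \ref{t:main} and \ref{t:plane}.

Let $\Phi$ be the standard normal distribution function, and $z_i=(\hat X_i-\mu_i)/\sigma_i$. Since $\hat X_i$ is the median of $\hat q_i$,
$$\tfrac13\min(1,|z_i|)\leq|\Phi(z_i)-\tfrac12|\leq d_{TV}(p_i,\hat q_i).$$
Item 1 follows from Pinsker's inequality and Theorem \ref{t:main}.

For item 2, define the blind predictor $q_i=\sum_{k\in\mathbb Z}a_k\,\mathcal N(\tilde X_i,e^k)$, where $a_k$ is proportional to $(1+|k|)^{-2}$. Let $v_i=\E[(X_i-\tilde X_i)^2|\mathbf x]\geq\sigma_i^2$, which we may assume finite. Keeping only the term $k=\lceil\log v_i\rceil$, we get
\begin{align*}
\E[\KL(p_i\|q_i)\,|\,\mathbf x]&\leq\frac12\log\frac{v_i}{\sigma_i^2}+2\log(2+|\log v_i|)+C\\
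&\leq\frac32\log\frac{v_i}{\sigma_i^2}+2\log(2+|\log\sigma_i^2|)+C.
\end{align*}
As $\gamma_\nu\leq\sigma_i^2\leq m'$, Proposition \ref{p:floor} and Jensen's inequality bound the mean of the last two terms by $C\log N$. By Theorem \ref{t:main}, some $\nu\in\mathcal F$ satisfies $\mathcal R_N(q,\nu)\geq c\sqrt N\log N$. Averaging over $i$ gives the result.
\end{proof}

\subsection{Technical lemmas}\label{s:tech}

\begin{proof}[Proof of Lemma \ref{l:unique}]
For $V\in\mathcal V$, the sets $S=\{|G|>t\}$, with $G\in V$ and $t\in\R$, form a class of Vapnik--Chervonenkis dimension at most $C(1+\dim V)$. Put
$$Y_V=\sup_S\frac1N\Big|\sum_{i=1}^N\big(\mathbf 1_S(x_i)-\PP(x_i\in S)\big)\Big|.$$
We use two standard bounds, which only require the sites to be independent (see \cite[Chapters 6 and 13]{BLM}). First, $\E Y_V\leq C\sqrt{(1+\dim V)/N}$, which is at most $1/4$ if $c_0$ is small. Second, by the bounded differences inequality, $\PP(Y_V>1/2)\leq e^{-N/8}$. Hence, for $c_0$ small, all the $Y_V$ are at most $1/2$ with probability at least $1/2$.

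On this event, let $F$ vanish at the sites, and lie within $\tau$ of $G\in V$ and of $P$. The set $\{|G|>\tau\}$ contains no site. So its complement $E$ in $D$ has mass at least $1/2$ under the density $\frac1N\sum_if_i$, and volume at least $1/(2A)$. On $E$ we have $|P|\leq3\tau$.

The Remez inequality of Brudnyi and Ganzburg \cite{BG}, valid for measurable subsets of a convex body, gives
$$\sup_D|P|\leq\Big(\frac{4d\,|D|}{|E|}\Big)^n\sup_E|P|\leq C^n\tau.$$
Finally, expanding $P$ in products of Chebyshev polynomials adapted to $D$ shows that its coefficients are at most $C^n\sup_D|P|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:wave}]
By the spectral representation, $Z$ is the mean square sum of its Taylor series, $\Delta Z=-Z$, and $\E|\partial^\alpha Z(0)|\leq1$ for every multi-index $\alpha$. Since $\sum_{|\alpha|=k}1/\alpha!=d^k/k!$, the series and its derivatives converge locally uniformly, almost surely. This gives the first assertions. It also bounds the expected remainder in item 2 by $\sum_{k>n}(d\lambda)^k/k!\leq(C\lambda)^n/n!$.

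For item 1, let $(Y_{lj})$ be a real orthonormal basis of $\mathbb L^2(\omega)$ made of spherical harmonics. There are at most $C(1+l)^{d-2}$ of degree $l$. The functions
$$\varphi_{lj}(x)=\ii^{-l}\int e^{\ii u\cdot x}Y_{lj}(u)\,\omega(\dd u)$$
are real. By Parseval's identity, $Z$ may be written $\sum_{l,j}\zeta_{lj}\varphi_{lj}$, with independent standard Gaussian variables $\zeta_{lj}$. As $Y_{lj}$ is orthogonal to the polynomials of degree less than $l$, Taylor's formula gives $|\varphi_{lj}|\leq1/l!$ on the unit ball. Take for $V_n$ the span of the $\varphi_{lj}$ with $l\leq n$. Its expected distance to $Z$ is at most $C\sum_{l>n}l^{d-2}/l!\leq C^n/n!$.
\end{proof}

\end{document}
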